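# Optimal Monte Carlo integration with fixed relative precision from unbounded samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study algorithms which estimate the mean $\theta>0$ of nonnegative samples with relative error at most $\varepsilon$ and confidence $1-\alpha$. Gajek, Niemiro and Pokarowski found an algorithm which is worst case optimal for bounded samples when both $\varepsilon$ and $\alpha$ tend to 0. We remove boundedness and, for i.i.d. samples, also the condition $\alpha\to0$.

Let $z_\alpha$ be the two-sided normal quantile. For i.i.d. samples with $\mathbb EX^2\le B\theta$ and every $\alpha\le0.05$, we give an explicit algorithm with guaranteed confidence and expected cost at most $(1+\varepsilon+O(\varepsilon^2))Bz_\alpha^2/(\theta\varepsilon^2)$. This is within a factor $1+\varepsilon+O(\varepsilon^2)$ of a lower bound valid for all sequential algorithms. The main tool is a nonasymptotic inequality which bounds the tails of a damped compound Poisson sum by the exact normal tail.

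We also determine the sharp asymptotic complexity under bounds such as $\operatorname{Var}X\le C\theta^{2-\delta}$. For unbounded martingale-type samples we obtain optimality as $\varepsilon,\alpha\to0$, and prove that the constant $z_\alpha^2$ cannot be attained at any fixed $\alpha$.

*Keywords:* $(\varepsilon,\alpha)$-approximation; worst case complexity; rare event simulation; heavy tails; sequential methods.

## 0. Introduction

Many Monte Carlo (MC) methods represent an integral $\theta>0$ as the common expectation of nonnegative samples $X_1,X_2,\ldots$. When the magnitude of $\theta$ is unknown, one asks for an *$(\varepsilon,\alpha)$-approximation*, that is, an estimator such that

$$\mathbb P(|\hat\theta-\theta|\le\varepsilon\theta)\ge1-\alpha\tag{0.1}$$

for every admissible input. The number $N$ of samples is chosen adaptively, and the cost is $\mathbb EN$.

For samples in $[0,1]$, Dagum et al. [4] determined the cost up to a constant factor. Gajek, Niemiro and Pokarowski [6, Theorems 3.1, 3.2 and Corollary 3.4] proved upper and lower bounds on $\theta\mathbb EN$ which are both equivalent to $2\ln\alpha^{-1}/\varepsilon^2$ as $\varepsilon,\alpha\to0$. This theorem has two limitations. First, it needs bounded samples, which importance sampling often fails to provide. For unbounded samples the bounds in [6, Section 6] differ by a factor of about 10, and optimality is left open. Second, it needs $\alpha\to0$. At $\alpha=0.05$ the ratio of the two bounds tends to about $1/4$ as $\varepsilon\to0$.

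Later work has addressed these limitations separately. Define $z_\alpha$ by $2\bar\Phi(z_\alpha)=\alpha$, where $\bar\Phi=1-\Phi$ is the standard normal tail. For bounded samples, Huber's gamma Bernoulli scheme [8] has $\theta\mathbb EN\sim z_\alpha^2/\varepsilon^2$ at fixed $\alpha$; see also [11,15]. For unbounded i.i.d. samples with relative variance at most a *constant* $V$, Huber [9,10], building on Catoni [2], attains the cost $2V\ln\alpha^{-1}/\varepsilon^2$ to first order as $\varepsilon,\alpha\to0$. For the absolute error under finite variance, sharp exponential rates are obtained in [2,13,16]. The intervals of Ramdas and Martinez-Taboada [18] attain the normal quantile at each fixed distribution, given a bound on a moment of order greater than two.

We remove both limitations at once, using only two moments. For i.i.d. samples with $\mathbb EX^2\le B\theta$, Theorem 3.1 gives an $(\varepsilon,\alpha)$-approximation with the *upper bound*

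$$\frac{\theta\,\mathbb EN}{B}\le\frac{z_\alpha^2}{\varepsilon^2}\sqrt{\frac{1+\varepsilon}{1-\varepsilon}}+2\qquad(\varepsilon\le1/2,\ \alpha\le0.05).\tag{0.2}$$

The algorithm also covers all the bounded inputs of [6]. Theorem 3.2 gives the worst case *lower bound* $z_\alpha^2/\operatorname{artanh}^2\varepsilon$ for the same quantity.

Next we assume $\operatorname{Var}X\le\theta^2V(\theta)$, where the known function $V$ may grow polynomially as $\theta\to0$. Let $\operatorname{comp}$ denote the least achievable worst case value of $\mathbb EN/V(\theta)$. For the class $\mathfrak I_V$ of i.i.d. inputs, Corollary 4.4 shows that

$$\operatorname{comp}(\mathfrak I_V)\sim z_\alpha^2/\varepsilon^2\quad\text{as }\varepsilon\to0,\text{ uniformly in }0<\alpha\le0.05.$$

For the class $\mathfrak M_V$ of martingale-type inputs, Theorems 4.1 and 6.1 show that, for every $0<\alpha<1$,

$$z_\alpha^2<\liminf_{\varepsilon\to0}\varepsilon^2\operatorname{comp}(\mathfrak M_V)\le\limsup_{\varepsilon\to0}\varepsilon^2\operatorname{comp}(\mathfrak M_V)\le2\ln(2/\alpha).$$

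These results answer the optimality questions of [6, Section 6]. At the usual confidence levels, the cost predicted by the Central Limit Theorem is therefore attainable for bounded samples and for i.i.d. samples, but not when both assumptions are dropped.

Section 1 fixes the setting and Section 2 proves the tail inequalities. Section 3 treats the second moment bound, and Section 4 general variance bounds. Section 5 gives numerical values, and Section 6 proves the gap for dependent samples. The classical facts we use are stated in the Appendix.

## 1. Preliminaries and definitions

An *algorithm* $(N,\hat\theta)$ reads the samples one at a time. Its decision to stop and its output are measurable functions of the samples read and of auxiliary random numbers independent of the input. Such randomization is used in [8] but not in [6]. All our lower bounds allow it.

**Definition 1.1.** An algorithm is an *$(\varepsilon,\alpha)$-approximation* on a class of inputs if $N<\infty$ a.s. and (0.1) holds for every input in the class. Throughout, $0<\varepsilon,\alpha<1$.

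**Assumption 1.2.** The function $V:(0,\infty)\to[v_0,\infty)$ is nonincreasing, $v_0>0$, and $\theta^\delta V(\theta)$ is nondecreasing for some $\delta\ge0$.

The main example is $V(\theta)=C\min(\theta,A)^{-\delta}$.

**Definition 1.3.** We consider three classes of nonnegative inputs with mean $\theta>0$.

- $\mathfrak S_B$ consists of i.i.d. sequences with $\mathbb EX_n^2\le B\theta$.
- $\mathfrak I_V$ consists of i.i.d. sequences with $\operatorname{Var}X_n\le\theta^2V(\theta)$.
- $\mathfrak M_V$ consists of adapted sequences with $\mathbb E(X_n|\mathcal F_{n-1})=\theta$ and $\operatorname{Var}(X_n|\mathcal F_{n-1})\le\theta^2V(\theta)$ a.s.

For the last two classes, $\operatorname{comp}=\inf\sup\mathbb EN/V(\theta)$. The infimum is over $(\varepsilon,\alpha)$-approximations on the class and the supremum is over its inputs.

**Remark 1.4.** The main theorem of [6] assumes $0\le X_n\le1$ and $\mathbb E(X_n|\mathcal F_{n-1})=\theta$. With independent uniform variables $U_n$, the indicators $\mathbb I(U_n\le X_n)$ are then i.i.d. Bernoulli with mean $\theta$. This standard reduction turns every such input into a member of $\mathfrak S_1$.

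We write $Z$ for a standard normal variable and $\varphi$ for its density. Put

$$\ell=\operatorname{artanh}\varepsilon=\tfrac12\ln\frac{1+\varepsilon}{1-\varepsilon},\qquad\psi_c(x)=x(1-cx)_+\quad(c>0).$$

Constants in $O(\cdot)$ may depend on $v_0$ and $\delta$.

## 2. Probability inequalities

Let $\nu$ be a finite measure on $\mathbb R$ with $\int x^2d\nu\le1$. Let $\xi_i$ be the points of a Poisson process with intensity $\nu$, and define

$$T_c=\sum_i\psi_c(\xi_i)+c-\int x\,d\nu.\tag{2.1}$$

**Theorem 2.1.** *Assume that $\nu$ is concentrated on $[0,\infty)$.*

*(a) If $cz\ge1$, then $\mathbb P(T_c\le-z)\le\bar\Phi(z)$.*

*(b) If $z\ge1.9$ and $c=z/2$, then $\mathbb P(T_c\ge z)\le\bar\Phi(z)$.*

Both bounds are sharp, as $\nu=x^{-2}\delta_x$ with $x\downarrow0$ shows. Damping large samples is a familiar device [2,13], and comparisons with normal left tails through generalized moments appear in [17]. The point here is that the normal tail appears without any extra factor. Informally, jumps of size $x$ perturb the normal approximation by $O(x)$. For positive jumps, the quadratic term of $\psi_c$ reduces the variance by enough to pay for this.

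The proof needs three lemmas. Let $S$ be a centered compound Poisson variable whose jump measure $\Lambda\ne0$ is finite and concentrated on a bounded subset of $(0,\infty)$. Put

$$v=\int x^2d\Lambda,\qquad h=\frac1v\int x^3d\Lambda,\qquad k(y)=\frac1v\int x\,\mathbb I(0\le y<x)\,\Lambda(dx).$$

Let $D\ge0$ have density $k$ and be independent of $S$. Then $\mathbb ED=h/2$. The variable $S^*=S+D$ has the zero-bias law of $S$ [7,1,5]: by (A.1), for Lipschitz $f$,

$$\mathbb ESf(S)=v\,\mathbb Ef'(S^*).\tag{2.2}$$

Applying (A.1) to an indicator shows that the density of $S^*$ is

$$p^*(y)=\mathbb Ek(y-S)=v^{-1}\mathbb E\,S\,\mathbb I(S>y).$$

Hence $p^*$ is nondecreasing on $(-\infty,0]$ and nonincreasing on $[0,\infty)$.

**Lemma 2.2.** *The variable $S^*$ is stochastically larger than $\sqrt vZ$. Moreover,*

$$\mathbb P(S\le y)\le\Phi\big((y+h)/\sqrt v\big)\qquad\text{for }y\le-h.$$

**Proof.** For the first claim, rescale so that $v=1$ and take $f$ from (A.2). Since $sf(s)$ is nondecreasing and $S^*\ge S$, (2.2) gives

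$$\mathbb P(S^*\le y)-\Phi(y)=\mathbb E[Sf(S)-S^*f(S^*)]\le0.$$

For the second claim, let $0=R_0<R_1<\cdots$ be a renewal process with step law proportional to $x\Lambda(dx)$, and put $m=\mathbb ER_1$. Then $\mathbb ER_1^2/m=h$ and $mk(x)=\mathbb P(0\le x<R_1)$. Therefore

$$m\sum_{n\ge0}\mathbb Ek(x-R_n)=\sum_{n\ge0}\mathbb P(R_n\le x<R_{n+1})=\mathbb I(x\ge0).$$

Substituting $x=y-S$ and taking expectations, we obtain

$$\mathbb P(S\le y)=\int_{[0,\infty)}p^*(y-x)\,\mathcal U(dx),\qquad\mathcal U=m\sum_{n\ge0}\mathbb P(R_n\in\cdot).$$

By (A.3), $\mathcal U[0,x]\le x+h$. The integrand is nonincreasing in $x$, so integration over its level sets gives

$$\mathbb P(S\le y)\le hp^*(y)+\int_{-\infty}^yp^*\le\int_{-\infty}^{y+h}p^*.$$

The last step uses $y+h\le0$. Now apply the first claim. □

**Lemma 2.3.** *Let $K(w)=\ln\mathbb Ee^{wS}$. Assume that $z:=w\sqrt{K''(w)}\ge1.9$ and $t\ge K'(w)$. Then, with $q=wK'''(w)/K''(w)$,*

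$$\mathbb P(S\ge t)\le\bar\Phi(z)\exp\{z^2/2+K(w)-wt+1.2q\}.$$

**Proof.** Under the measure with density $e^{wS-K(w)}$, the variable $Y=(S-K'(w))/\sqrt{K''(w)}$ is centered compound Poisson with positive jumps. Its variance is 1 and its third cumulant is $q/z$. All expectations in this proof refer to that measure.

Put $G(y)=e^{-zy}\mathbb I(y\ge0)$ and $d=(t-K'(w))/\sqrt{K''(w)}\ge0$. The probability to be bounded equals $e^{K(w)-wt}\,\mathbb EG(Y-d)$.

Write $Y^*=Y+D$ as above. We have $G(y+D)\ge e^{-zD}G(y)$, and $\mathbb Ee^{-zD}\ge e^{-q/2}$ by Jensen's inequality. Monotonicity of the density of $Y^*$ on $[0,\infty)$ and (2.2) yield

$$e^{-q/2}\,\mathbb EG(Y-d)\le\mathbb EG(Y^*-d)\le\mathbb EG(Y^*)=\frac1z\mathbb E\chi(Y),\tag{2.3}$$

where $\chi(y)=y_+(1-e^{-zy})$. Gaussian integration by parts gives $\mathbb E\chi(Z)=zM$, with $M=e^{z^2/2}\bar\Phi(z)$.

We compare $Y$ with $Z$ by Lindeberg interpolation. Let $\chi_\sigma=\chi*\varphi_\sigma$, where $\varphi_\sigma$ is the density of $\sigma Z$. Direct differentiation shows that

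$$0\le\chi'\le1+e^{-2},\qquad-ze^{-3}\le\chi''\le2z\quad\text{a.e.}$$

The kernels $\varphi_\sigma'$ and $\varphi_\sigma''$ have integral zero, and their $L^1$ norms are $2\varphi(0)/\sigma$ and $4\varphi(1)/\sigma^2$. Consequently,

$$|\chi_\sigma'''|\le\min\left\{\frac{(2+e^{-3})\varphi(0)z}{\sigma},\frac{2(1+e^{-2})\varphi(1)}{\sigma^2}\right\}\le0.55\min\left\{\frac{1.5z}\sigma,\frac1{\sigma^2}\right\}.$$

Let $(Y_s)$ be the Lévy process with $Y_1=Y$, let $\Lambda_Y$ be its jump measure, and put $\sigma=\sqrt{1-s}$. For $0<s<1$,

$$\frac d{ds}\mathbb E\chi_\sigma(Y_s)=\mathbb E\int\Big[\chi_\sigma(Y_s+x)-\chi_\sigma(Y_s)-x\chi_\sigma'(Y_s)-\frac{x^2}2\chi_\sigma''(Y_s)\Big]\Lambda_Y(dx).$$

By Taylor's formula this is at most $q\sup|\chi_\sigma'''|/(6z)$. Integration over $s$ gives

$$\mathbb E\chi(Y)\le zM+\frac{1.1\,(1+\ln(1.5z))}{6z}\,q.$$

For $z\ge1.9$, the function $(1+\ln(1.5z))/z$ is decreasing and at most $1.08$. Also $zM\ge0.31$ by (A.4). Thus $\mathbb E\chi(Y)\le zM(1+0.64q)$, and (2.3) gives $\mathbb EG(Y-d)\le Me^{1.14q}$. □

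**Lemma 2.4.** *Let $0<u<1$, $\omega>0$, $p=2\omega u(1-u)$ and $\gamma(p)=\int_0^1xe^{-px}dx$. Then*

$$\frac\omega2+\frac{e^{-p}}{2\omega u^2}-\gamma(p)\ge\frac12+\frac p3.$$

**Proof.** For $\omega\ge3$ it suffices to use $\gamma\le1/2$ and $p\le\omega/2$. Let $\omega<3$ and put $d=\omega-1$, $y=1-u$ and $s=y-y^2\le1/4$. Since $y\ge s+s^2$,

$$-2\ln u\ge2y+y^2=2s+3y^2\ge2s+(3+6s)s^2.$$

Hence $e^{-p}u^{-2}\ge1-2ds+(3+6s)s^2$. Also $\gamma(p)\le1/2-p/3+p^2/8$. The difference between the two sides of the claim, multiplied by $2\omega$, is therefore at least

$$d^2-2ds+(3+6s-\omega^3)s^2.$$

This is nonnegative for $d\le0$. For $0<d<2$ we have $\omega^3\le1+3d+5d^2$, so it is at least

$$\tfrac{11}{16}d^2-(2+3s)ds+(2+6s)s^2.$$

This quadratic in $d$ is nonnegative, because $(2+3s)^2\le\frac{11}4(2+6s)$ for $0\le s\le1/4$. □

**Proof of Theorem 2.1.** On $(0,1/c)$ put $u=1-cx$ and $\mu(dx)=x^2\nu(dx)$. The total mass satisfies $\|\mu\|\le1$. The difference $x-\psi_c(x)$ equals $cx^2$ for $x<1/c$ and lies in $[0,cx^2]$ otherwise. Hence

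$$0\le\mathbb ET_c\le c(1-\|\mu\|).\tag{2.4}$$

If $\mu=0$, then $T_c$ is a constant in $[0,c]$ and both claims hold. Otherwise the lemmas apply to $S=T_c-\mathbb ET_c$, whose jumps are $xu=u(1-u)/c$.

(a) We have $v=\int u^2d\mu$, and $\int u^3d\mu\ge v^{3/2}$ by Hölder's inequality. Therefore

$$h=\frac1{cv}\int u^3(1-u)\,d\mu\le\frac1{cv}\int(u^2-u^3)\,d\mu\le\frac{1-\sqrt v}c\le z(1-\sqrt v).$$

By (2.4) and Lemma 2.2,

$$\mathbb P(T_c\le-z)\le\mathbb P(S\le-z)\le\bar\Phi\big((z-h)/\sqrt v\big)\le\bar\Phi(z).$$

(b) By (2.4), $T_c\ge z$ implies $S\ge t:=z(1+\|\mu\|)/2$. The function $w^2K''(w)$ increases continuously from 0 to $\infty$ on $[0,\infty)$. Choose $w=\omega z>0$ with $w^2K''(w)=z^2$, and put $p=wxu=2\omega u(1-u)$.

Since $K''(w)=\int u^2e^pd\mu$, the measure $d\tilde\mu=\omega^2u^2e^pd\mu$ is a probability. Using $\gamma(p)=(1-(1+p)e^{-p})/p^2$, we get

$$q=\int p\,d\tilde\mu,\qquad K(w)=z^2\int\gamma(p)\,d\tilde\mu,\qquad wt=z^2\int\Big(\frac\omega2+\frac{e^{-p}}{2\omega u^2}\Big)d\tilde\mu.$$

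Lemma 2.4 now gives

$$wt-K(w)\ge z^2/2+z^2q/3\ge z^2/2+1.2q.\tag{2.5}$$

Since $K''$ increases, $wK'(w)-K(w)=\int_0^wsK''(s)\,ds\le z^2/2$. Together with (2.5) this shows that $t\ge K'(w)$. Lemma 2.3 and (2.5) complete the proof. □

In Section 4 the samples will be centered, which creates small negative jumps.

**Corollary 2.5.** *Let $\nu$ be concentrated on $[-\rho,\infty)$, where $\rho\ge0$. If $z\ge1.9$, $c=z/2$ and $\eta>0$, then*

$$\mathbb P(|T_c|>z+\eta)\le2\bar\Phi(z)+(1+c)\rho/\eta.$$

**Proof.** Let $\nu_+$ be the restriction of $\nu$ to $[0,\infty)$, and let $T_+$ be the corresponding statistic (2.1). We may assume that $b=\int_{x<0}x^2d\nu>0$. Then

$$T_c=T_+-cb-Y-cQ,$$

where $Y$ and $Q$ are the centered sums of $|\xi_i|$ and $\xi_i^2$ over the negative points. We have $\mathbb E|Q|\le(\int_{x<0}x^4d\nu)^{1/2}\le\rho$.

By Lemma 2.2 there is a centered normal variable $W\le Y^*=Y+D$ with variance $b$, independent of $T_+$. It satisfies

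$$\mathbb E|Y-W|\le\mathbb ED+\mathbb E(Y^*-W)=2\mathbb ED\le\rho.$$

The variable $T'=T_+-cb-W$ is the weak limit, as $x\downarrow0$, of the statistics (2.1) for $\nu_++bx^{-2}\delta_x$. Theorem 2.1 thus gives $\mathbb P(|T'|>z)\le2\bar\Phi(z)$. Since $\mathbb E|T_c-T'|\le(1+c)\rho$, Markov's inequality finishes the proof. □

## 3. $(\varepsilon,\alpha)$-approximation under a second moment bound

### 3.1. The upper bound

We apply the stopping rule of [4,6] to damped samples and measure time with the exponential clock of [8]. Let $\Gamma_n$ be the arrival times of a Poisson process of rate 1, independent of the input. Put

$$a=\frac{\varepsilon}{1+\sqrt{1-\varepsilon^2}},\qquad s_1=\frac{z_\alpha}{2a},\qquad r=(1+a)s_1^2,$$

and define

$$N_r=\min\Big\{n:\sum_{i=1}^n\psi_a(X_i/B)\ge r\Big\},\qquad\tilde\theta=\frac{(1+\varepsilon)Bs_1^2}{\Gamma_{N_r}}.\tag{3.1}$$

**Theorem 3.1.** *If $\alpha\le0.05$, then $(N_r,\tilde\theta)$ is an $(\varepsilon,\alpha)$-approximation on $\mathfrak S_B$, and*

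$$\frac{\theta\,\mathbb EN_r}B\le\frac{z_\alpha^2}{4a^2}\cdot\frac{1+a}{1-a}+\frac1{(1-a)^2}=:\operatorname{Up}(\varepsilon,\alpha).$$

Note that $2a\ge\varepsilon$ and $\big(\frac{1+a}{1-a}\big)^2=\frac{1+\varepsilon}{1-\varepsilon}$. Since $a<0.27$ for $\varepsilon\le1/2$, the theorem implies (0.2).

**Proof.** By scaling assume $B=1$, and write $z=z_\alpha>1.9$. Let $Y(t)=\sum_{\Gamma_i\le t}\psi_a(X_i)$.

For $s>0$, the points $X_i/s$ with $\Gamma_i\le s^2/\theta$ form a Poisson process. Its intensity satisfies $\int x\,d\nu=s$ and $\int x^2d\nu\le1$. Its statistic (2.1), with $c=as$, is

$$T_{as}=Y(s^2/\theta)/s-(1-a)s.$$

If $\tilde\theta>(1+\varepsilon)\theta$, then $Y(s_1^2/\theta)\ge r$, which means $T_{as_1}\ge2as_1=z$. Since $as_1=z/2$, Theorem 2.1(b) bounds the probability by $\alpha/2$.

Put $s_2=s_1(1+a)/(1-a)$, so that $(1-\varepsilon)s_2^2=(1+\varepsilon)s_1^2$. If $\tilde\theta<(1-\varepsilon)\theta$, then $Y(s_2^2/\theta)<r$, which means

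$$T_{as_2}<(1-a)s_1-(1+a)s_1=-z.$$

Since $as_2z\ge z^2/2\ge1$, Theorem 2.1(a) bounds this probability by $\alpha/2$ as well.

Finally, $\mathbb E\psi_a(X_1)\ge(1-a)\theta>0$ and $\mathbb E\psi_a(X_1)^2\le\theta$. By (A.3),

$$(1-a)\theta\,\mathbb EN_r\le r+1/(1-a).\qquad\square$$

### 3.2. The lower bound

**Theorem 3.2.** *For every $(\varepsilon,\alpha)$-approximation on $\mathfrak S_B$ and every $\theta_0>0$,*

$$\sup\frac{\theta\,\mathbb EN}B\ge\frac{z_\alpha^2}{\ell^2}=:\operatorname{Low}(\varepsilon,\alpha),$$

*where the supremum is over inputs in $\mathfrak S_B$ with $\theta\le\theta_0$.*

This bounds the upper limit of the worst case cost as $\theta\to0$, whereas [6, Theorem 3.2] bounds a lower limit. The upper limit suffices for worst case optimality.

**Corollary 3.3.** *The worst case efficiency of algorithm (3.1) is at least*

$$\operatorname{Low}(\varepsilon,\alpha)/\operatorname{Up}(\varepsilon,\alpha)=1-\varepsilon+O(\varepsilon^2),$$

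*uniformly in $0<\alpha\le0.05$.*

We use the Bayesian method which Wolfowitz [19] applied to a normal mean. The optimal gamma interval below also appears in [15]. Put $g(x)=2\bar\Phi(\sqrt x)$. This function is decreasing and strictly convex, and $g(z_\alpha^2)=\alpha$.

**Lemma 3.4.** *Let $\theta$ be random, with $\mathbb P(\theta\notin I)=\beta<1$. Assume that, conditionally on each $\theta\in I$, an algorithm stops a.s. and satisfies (0.1). Assume also that, given its observations at stopping, $\theta$ or $1/\theta$ has a gamma distribution with shape $\kappa$. Then*

$$g\big(\ell^2\,\mathbb E(\kappa\mid\theta\in I)\big)\le\mathbb E\big(g(\ell^2\kappa)\mid\theta\in I\big)\le\alpha+\frac\beta{1-\beta}.\tag{3.2}$$

**Proof.** Up to translation and reflection, the posterior density of $\ln\theta$ is proportional to $\exp\{-\kappa(e^y-1-y)\}$. Let $F(x)$ be the largest posterior probability of an interval of length $2x$. It is attained when the density is equal at the two endpoints $y$ and $y+2x$, that is, when $e^y=2x/(e^{2x}-1)$. Thus $F$ is a distribution function on $(0,\infty)$ with density proportional to $e^{-\kappa H(x)}$, where

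$$H(x)=xL(x)+\ln\frac{\sinh x}x,\qquad L(x)=\coth x-\frac1x=\sum_{n\ge1}\frac{2x}{x^2+\pi^2n^2}.$$

The series gives $L'\le1/3$, so $H'=2L+xL'\le x$. The ratio of $F'$ to the density of $|Z|/\sqrt\kappa$ is therefore nondecreasing. It follows that $1-F(x)\ge g(x^2\kappa)$.

An estimate is accurate only when $\ln\theta$ belongs to a certain interval of length $2\ell$. Its posterior error probability is thus at least $g(\ell^2\kappa)$. The overall probability of stopping with an error is at most $(1-\beta)\alpha+\beta$. This proves the second inequality of (3.2). The first is Jensen's inequality. □

**Proof of Theorem 3.2.** Fix $0<\lambda_0\le\theta_0/B$ and put $B'=B/(1+\lambda_0)$. Let $X_n=B'\Pi_n$, where the $\Pi_n$ are i.i.d. Poisson with mean $\lambda$. For $\lambda\le\lambda_0$ this input belongs to $\mathfrak S_B$ and has mean $\theta=B'\lambda\le\theta_0$.

Give $\lambda$ a gamma prior with shape $k_0$ and rate $b_0$. The posterior shape is $\kappa=k_0+\sum_{n\le N}\Pi_n$. By Wald's identity, $\mathbb E(\kappa|\lambda)=k_0+\lambda\mathbb E(N|\lambda)$. Apply (3.2) and let $b_0\to\infty$, so that $\beta=\mathbb P(\lambda>\lambda_0)\to0$. We obtain

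$$k_0+\sup_{\lambda\le\lambda_0}\lambda\,\mathbb E(N|\lambda)\ge z_\alpha^2/\ell^2.$$

Now let $k_0\to0$ and $\lambda_0\to0$. □

## 4. General variance bounds

### 4.1. The upper bound

**Theorem 4.1.** *Under Assumption 1.2, the following hold as $\varepsilon\to0$.*

*(a) $\operatorname{comp}(\mathfrak M_V)\le(1+O(\sqrt\varepsilon))\,2\ln(2/\alpha)/\varepsilon^2$, uniformly in $0<\alpha<1$.*

*(b) $\operatorname{comp}(\mathfrak I_V)\le(1+o(1))\,z_\alpha^2/\varepsilon^2$, uniformly in $0<\alpha\le0.05$.*

As in [9], we first compute a rough estimate by the median trick of [12]. Here this stage must be sequential, because $V(\theta)$ is unknown. By increasing $\delta$ we may assume that it is a positive integer.

Fix $\eta>0$ and an integer $l\ge2$, and put $v_k=2^kv_0$. At stage $k=0,1,\ldots$, draw $2l-1$ new blocks of $\lceil16v_k/\eta^2\rceil$ samples each, and let $m_k$ be the median of the block averages. Stop at the first $k$ with $m_k>0$ and $V(m_k)\le v_k$. Let $m$ be this last median and $N_0$ the total number of samples used.

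**Lemma 4.2.** *If $\eta^2\le\min\{v_0,\,8^{-\delta}(2^{1/\delta}-1)^2\}$ and $\beta=7\delta2^{-l}$, then for every input in $\mathfrak M_V$,*

$$\mathbb P(|m-\theta|>\eta\theta)\le\beta,\qquad\frac{\mathbb EV(m)}{V(\theta)}\le(1-\eta)^{-\delta}+\beta,\qquad\frac{\mathbb EN_0}{V(\theta)}\le\frac{300\,l}{\eta^2}.$$

**Proof.** If each block has some property with conditional probability at most $p$, then at least $l$ blocks of a stage have it with probability at most $\binom{2l-1}lp^l\le(4p)^l$.

Let $k_*$ be the least $k\ge0$ with $v_k\ge V(\theta)/2$. Then $v_{k_*}\le V(\theta)$. Let $A_k$ be the event that $m_k$ meets the stopping condition and $|m_k-\theta|>\eta\theta$.

For $k=k_*+j$ with $j\ge0$, Chebyshev's inequality allows $p=2^{-j}/8$, so

$$\mathbb P(A_k)\le\mathbb P(|m_k-\theta|>\eta\theta)\le2^{-(j+1)l}.\tag{4.1}$$

For $k=k_*-j$ with $j\ge1$, we have $v_k<2^{-j}V(\theta)$. By Assumption 1.2, stopping then requires $m_k>2^{j/\delta}\theta$. If $j<3\delta$, Chebyshev's inequality allows

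$$p=\frac{2^j\eta^2}{8(2^{1/\delta}-1)^2}\le\frac18.$$

If $i\delta\le j<(i+1)\delta$ with $i\ge3$, Markov's inequality allows $p=2^{-i}$. Hence

$$\sum_{k<k_*}\mathbb P(A_k)\le3\delta2^{-l}+\delta\sum_{i\ge3}2^{(2-i)l}\le5\delta2^{-l}.$$

Together with (4.1), this gives $\sum_k\mathbb P(A_k)\le\beta$ and $\sum_kv_k\mathbb P(A_k)\le\beta V(\theta)$. An accurate median satisfies

$$V(m_k)\le(1-\eta)^{-\delta}V(\theta)\le2V(\theta),$$

so the first two claims follow.

The last display also shows that an accurate median stops the procedure whenever $k\ge k_*+2$. By (4.1), stage $k_*+j$ with $j\ge3$ is therefore reached with probability at most $4^{-j}$. Stage $k$ uses at most $34lv_k/\eta^2$ samples. Summing, we get $\mathbb EN_0\le34(8+\frac14)\,l\,v_{k_*}/\eta^2$. □

**Proof of Theorem 4.1.** Let $\varepsilon$ be small. Apply Lemma 4.2 with $\eta=\sqrt\varepsilon$ and $l=\lceil\log_2(7\delta/(\varepsilon\alpha))\rceil$. The event $E=\{|m-\theta|\le\eta\theta\}$ fails with probability at most $\varepsilon\alpha$. The ratio of $\mathbb EN_0/V(\theta)$ to either claimed bound is $O(\varepsilon\ln\varepsilon^{-1})$, uniformly in $\alpha$. Put

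$$\sigma^2=\frac{m^2\big[(1+\eta)^\delta V(m)+\eta^2\big]}{(1-\eta)^2},\qquad\Delta=\frac{\varepsilon m}{1+\eta}.$$

By Lemma 4.2,

$$\mathbb E(\sigma^2/\Delta^2)\le(1+O(\sqrt\varepsilon))V(\theta)/\varepsilon^2.\tag{4.2}$$

Denote the subsequent samples by $X_i'$. On $E$ we have $\Delta\le\varepsilon\theta$, and the conditional second moments of $X_i'-m$ are at most $\sigma^2$. It suffices to make the conditional probability of $|\hat\theta-\theta|>\Delta$, given the first stage, at most $(1-\varepsilon)\alpha$ on $E$.

(a) This step follows [2,9]. Catoni's function $\Psi(y)=\operatorname{sgn}(y)\ln(1+|y|+y^2/2)$ satisfies $e^{\pm\Psi(y)}\le1\pm y+y^2/2$. Put

$$\lambda=\frac\Delta{\sigma^2},\qquad n=\left\lceil\frac{2\sigma^2}{\Delta^2}\ln\frac2{(1-\varepsilon)\alpha}\right\rceil,\qquad\hat\theta=m+\frac1{n\lambda}\sum_{i=1}^n\Psi\big(\lambda(X_i'-m)\big).$$

On $E$, successive conditioning bounds the conditional expectation of $e^{\pm n\lambda(\hat\theta-\theta)}$ by $e^{n\lambda^2\sigma^2/2}$. The conditional error probability is thus at most $2e^{-n\Delta^2/(2\sigma^2)}\le(1-\varepsilon)\alpha$. The cost bound follows from (4.2).

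(b) For $\alpha<\varepsilon^{1/4}$ the claim follows from (a), because $z_\alpha^2\sim2\ln(2/\alpha)$ as $\alpha\to0$. Otherwise put

$$\alpha'=(1-\varepsilon)\alpha-\frac{2\eta}{v_0},\qquad c=\frac{z_{\alpha'}}2,\qquad y=z_{\alpha'}+\eta,\qquad t=\frac{y^2\sigma^2}{\Delta^2}.$$

Then $\alpha'/\alpha=1-O(\varepsilon^{1/4})$, so $y/z_\alpha\to1$ uniformly, by (A.5). Draw a Poisson number of samples with mean $t$, and put

$$\xi_i=\frac{X_i'-m}{\sigma\sqrt t},\qquad\hat\theta=m+\frac\Delta y\Big(\sum_i\psi_c(\xi_i)+c\Big).$$

On $E$, the intensity of the points $\xi_i$ satisfies $\int x^2d\nu\le1$, and $\hat\theta-\theta=(\Delta/y)T_c$. Since the samples are nonnegative,

$$\xi_i\ge-\frac{m\Delta}{y\sigma^2}\ge-\frac\varepsilon{yv_0}.$$

As $1+c\le2y$, Corollary 2.5 bounds the conditional error probability by $\alpha'+2\eta/v_0=(1-\varepsilon)\alpha$. The expected cost of this stage is $\mathbb Et$, and (4.2) completes the proof. □

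### 4.2. The lower bound

**Theorem 4.3.** *Under Assumption 1.2, $\operatorname{comp}(\mathfrak I_V)\ge(1-O(\sqrt\varepsilon))z_\alpha^2/\varepsilon^2$, uniformly in $0<\alpha\le1/2$.*

**Proof.** Fix any $\theta_0>0$, let $\eta=\sqrt\varepsilon$, and put

$$I=\Big[\frac{\theta_0}{1+\eta},\frac{\theta_0}{1-\eta}\Big],\qquad v=\min_IV,\qquad k_0=\frac4\varepsilon\ln\frac4{\varepsilon\alpha}.$$

Let the samples be i.i.d. gamma with shape $1/v$ and mean $\theta$. For $\theta\in I$ this input belongs to $\mathfrak I_V$. Give $1/\theta$ a gamma prior with shape $k_0$ and rate $k_0\theta_0$. Chernoff's bound gives

$$\mathbb P(\theta\notin I)\le2e^{-k_0\eta^2/4}=\varepsilon\alpha/2.$$

After $n$ samples, the posterior of $1/\theta$ is gamma with shape $\kappa_n$ and rate $\kappa_n\bar\theta_n$, where

$$\kappa_n=k_0+\frac nv,\qquad\bar\theta_n=\frac1{\kappa_n}\Big(k_0\theta_0+\frac1v\sum_{i\le n}X_i\Big).\tag{4.3}$$

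By Lemma 3.4,

$$\sup_{\theta\in I}\mathbb E(N|\theta)\ge v\big(z_{(1+\varepsilon)\alpha}^2/\ell^2-k_0\big).$$

By (A.5), the bracket equals $(1-O(\varepsilon\ln\varepsilon^{-1}))z_\alpha^2/\varepsilon^2$. Finally, $\max_IV\le(1+O(\eta))v$ by Assumption 1.2. □

**Corollary 4.4.** *Under Assumption 1.2,*

$$\operatorname{comp}(\mathfrak I_V)\sim z_\alpha^2/\varepsilon^2\quad(\varepsilon\to0),\ \text{uniformly in }\alpha\le0.05,$$

$$\operatorname{comp}(\mathfrak M_V)\sim2\ln\alpha^{-1}/\varepsilon^2\quad(\varepsilon,\alpha\to0).$$

**Remark 4.5.** Since $\theta_0$ was arbitrary, the corollary also holds for classes restricted to $\theta\le A$. Take $V(\theta)=C\min(\theta,A)^{-\delta}$. The cases $\delta=0$, $\delta=1$ and general $\delta>0$ answer the three optimality questions in [6, Section 6]. Theorem 4.1(a) also gives the bound conjectured there, in the form

$$\mathbb EN\le5C\theta^{-\delta}\varepsilon^{-2}\ln\alpha^{-1}\qquad\big(\theta\le A,\ \alpha\le1/2,\ \varepsilon\le\varepsilon_0(A,C,\delta)\big).$$

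## 5. Numerical results

Table 1 evaluates the bounds on $\theta\mathbb EN$ for $\varepsilon=0.1$ and $B=1$. The first three rows come from [6], where the third is the product $rm$ in Proposition 6.4 with $A=B=1$. The last two rows apply to $\mathfrak S_1$.

**Table 1.** Normalized costs and lower bounds for $\varepsilon=0.1$, rounded.

| | $\alpha=0.05$ | $0.01$ | $0.001$ | $0.0001$ |
|---|---|---|---|---|
| Lower bound of [6] | 163 | 338 | 617 | 917 |
| Algorithm of [6], bounded samples | 751 | 1093 | 1595 | 2106 |
| Algorithm of [6], unbounded samples | 6078 | 10130 | 16208 | 20260 |
| $\operatorname{Low}$, Theorem 3.2 | 382 | 659 | 1076 | 1504 |
| $\operatorname{Up}$, Theorem 3.1 | 424 | 731 | 1192 | 1666 |

The certified worst case efficiency of (3.1) exceeds $0.9$ in every column. If the samples are known to lie in $[0,1]$, the scheme of [8] can be slightly cheaper, but it does not apply to unbounded inputs.

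## 6. Dependent samples

By Remark 1.4, dependence costs nothing in the worst case for samples in $[0,1]$. For unbounded samples it has a strictly positive price.

**Theorem 6.1.** *Under Assumption 1.2, for every fixed $0<\alpha<1$,*

$$\liminf_{\varepsilon\to0}\varepsilon^2\operatorname{comp}(\mathfrak M_V)>z_\alpha^2.$$

**Proof.** Write $z=z_\alpha$. Suppose that, along a sequence $\varepsilon\to0$, there are $(\varepsilon,\alpha)$-approximations with $\mathbb EN\le(1+o(1))V(\theta)z^2/\varepsilon^2$ uniformly on $\mathfrak M_V$.

Use the Bayesian model from the proof of Theorem 4.3. Put $G=\{\theta\in I\}$, $n_0=\lceil vz^2/\varepsilon^2\rceil$ and $W_n=\varepsilon^{-1}\ln(\bar\theta_n/\theta)$. Then $\mathbb P(G)\to1$, and

$$\mathbb EN\le(1+o(1))n_0\quad\text{for all inputs in }\mathfrak M_V\text{ with mean in }I.\tag{6.1}$$

*Step 1: behavior on gamma inputs.* Put $R=\ell^2\kappa_N$. By (6.1) and (3.2),

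$$\mathbb E(R|G)\le z^2+o(1),\qquad\mathbb E(g(R)|G)\le g(z^2)+o(1).$$

Hence the nonnegative variable $g(R)-g(z^2)-g'(z^2)(R-z^2)$ has conditional expectation tending to 0. By strict convexity, $R\to z^2$ and $N/n_0\to1$ in probability.

The posterior law of $W_N$ therefore converges to that of $Z/z$. Put $d=\varepsilon^{-1}\ln(\hat\theta/\bar\theta_N)$, with $d=-\infty$ if $\hat\theta\le0$. The posterior error probability equals

$$\bar\Phi(z(1+d))+\bar\Phi(z(1-d))+o_{\mathbb P}(1).$$

The main term equals $\alpha$ at $d=0$ and increases strictly with $|d|$. Since the overall error probability is at most $\alpha+o(1)$, we get $d\to0$ in probability.

In (4.3), the prior term $k_0(\theta_0/\theta-1)$ is $O_{\mathbb P}(\sqrt{k_0})=o_{\mathbb P}(1/\varepsilon)$. Kolmogorov's maximal inequality for the sums of $X_i/\theta-1$ thus gives $W_N-W_{n_0}\to0$ in probability. So the error event coincides with $\{|W_{n_0}|>1\}$ up to probability $o(1)$.

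Fix $0<\tau<1$ and put $n_1=\lfloor(1-\tau)n_0\rfloor$. By the Central Limit Theorem, $(W_{n_1},W_{n_0})$ converges in law to

$$\big(W,\ (1-\tau)W+\sqrt\tau Z/z\big),$$

where $W$ is a nondegenerate centered normal variable independent of $Z$. For $0<w<1/2$, define

$$A=\{1+w\le|W_{n_1}|\le1+2w\}.$$

Then $\mathbb P(A)\to\pi_w>0$, and the error probability given $A$ tends to a number $\beta_w$. The limiting law shows that $\beta_w\to\bar\Phi(z\sqrt\tau)$ as $w\to0$. Since $1/2-\bar\Phi(z\sqrt\tau)$ is of order $\sqrt\tau$, we can fix $\tau$ and then $w$ so that

$$\beta_w<1/2-16z^2\tau.\tag{6.2}$$

*Step 2: a dependent input.* Given $\theta\in I$, the event $A$ is determined by the first $n_1$ samples. On $A$, replace all later samples by conditionally independent variables equal to

$$b:=\bar\theta_{n_1}e^{-2\varepsilon}\ \text{ with probability }1-p,\qquad b+\frac{\theta-b}p\ \text{ with probability }p:=\frac{16\varepsilon^2}v.$$

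On $A$ we have $0<\theta-b\le4\varepsilon\theta$. The new samples are thus nonnegative, with conditional mean $\theta$ and conditional variance at most $v\theta^2$. The modified input belongs to $\mathfrak M_V$.

Let $N'$ be the number of samples read from it, using the same auxiliary randomness. We have $N'=N$ outside $A$, and $\min(N',n_1)=\min(N,n_1)$ everywhere. Since $N/n_0\to1$ in probability, (6.1) implies

$$\mathbb E\big[(N'-n_1)_+\mathbb I(A\cap G)\big]\le(\tau\pi_w+o(1))n_0.$$

Multiplying by $p$, we see that the algorithm reads the rare value with probability at most $16z^2\tau\pi_w+o(1)$.

*Step 3: the contradiction.* On $A\cap G$, if no rare value is read, the output is the one obtained from $X_1,\ldots,X_{n_1},b,b,\ldots$. Define that output as 0 if the algorithm does not stop. It depends only on the first $n_1$ samples and the auxiliary randomness. Given these, the law of $W_{n_1}$ converges to that of $W$.

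This output is accurate only when $W_{n_1}$ lies in an interval of length $2\ell/\varepsilon\to2$. For small $\varepsilon$, such an interval meets at most one of the two intervals defining $A$. The probability that $A$ occurs and this output is accurate is therefore at most $\pi_w/2+o(1)$.

Adding the errors outside and inside $A$, the error probability for the modified input is at least

$$\alpha-\pi_w\beta_w+\pi_w\big(\tfrac12-16z^2\tau\big)-o(1).$$

By (6.2) the limit exceeds $\alpha$. This contradicts (0.1) for some $\theta\in I$. □

Two questions remain open. We have not determined the exact asymptotic constant for $\mathfrak M_V$ at fixed $\alpha$. We also do not know whether Theorem 4.1(b) holds for all $\alpha<1$.

## Appendix. Auxiliary results

### A.1. Identities of Mecke and Stein

For $S$ as in Section 2 and a Borel function $f$ of at most linear growth, Mecke's formula gives

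$$\mathbb ESf(S)=\int x\,\mathbb E[f(S+x)-f(S)]\,\Lambda(dx).\tag{A.1}$$

It can be checked by conditioning on the number of jumps. For each $y$, the equation

$$f'(s)-sf(s)=\mathbb I(s\le y)-\Phi(y)\qquad(s\ne y)\tag{A.2}$$

has a bounded Lipschitz solution for which $sf(s)$ is nondecreasing [3, Lemmas 2.2 and 2.3].

### A.2. The Lorden inequality

Let $R_n$ be partial sums of i.i.d. nonnegative variables with positive mean and finite variance. For $x\ge0$, let $\tau_x=\min\{n:R_n>x\}$. Wald's identity and Lorden's inequality [14] give

$$\mathbb ER_1\sum_{n\ge0}\mathbb P(R_n\le x)=\mathbb ER_1\,\mathbb E\tau_x\le x+\frac{\mathbb ER_1^2}{\mathbb ER_1}.\tag{A.3}$$

### A.3. Normal tails

For $z>0$, the classical bounds on Mills' ratio are

$$\frac{z}{1+z^2}\varphi(z)\le\bar\Phi(z)\le\frac{\varphi(z)}z.\tag{A.4}$$

They imply $z_\alpha^2\sim2\ln\alpha^{-1}$ as $\alpha\to0$. Since $-dz_\alpha^2/d\ln\alpha=2z_\alpha\bar\Phi(z_\alpha)/\varphi(z_\alpha)$, they also imply

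$$0\le z_{\alpha'}^2-z_\alpha^2\le2\ln(\alpha/\alpha')\qquad(0<\alpha'\le\alpha<1).\tag{A.5}$$

## References

[1] B. Arras, C. Houdré, On Stein's Method for Infinitely Divisible Laws with Finite First Moment, Springer, 2019.

[2] O. Catoni, Challenging the empirical mean and empirical variance: a deviation study, Ann. Inst. H. Poincaré Probab. Statist. 48 (2012) 1148–1185.

[3] L.H.Y. Chen, L. Goldstein, Q.-M. Shao, Normal Approximation by Stein's Method, Springer, 2011.

[4] P. Dagum, R. Karp, M. Luby, S. Ross, An optimal algorithm for Monte Carlo estimation, SIAM J. Comput. 29 (2000) 1484–1496.

[5] F. Daly, Biasing with an independent increment: Gaussian approximations and proximity of Poisson mixtures, arXiv:2503.05586.

[6] L. Gajek, W. Niemiro, P. Pokarowski, Optimal Monte Carlo integration with fixed relative precision, J. Complexity 29 (2013) 4–26.

[7] L. Goldstein, G. Reinert, Stein's method and the zero bias transformation with application to simple random sampling, Ann. Appl. Probab. 7 (1997) 935–952.

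[8] M. Huber, A Bernoulli mean estimate with known relative error distribution, Random Structures Algorithms 50 (2017) 173–182; preprint arXiv:1309.5413.

[9] M. Huber, An optimal $(\epsilon,\delta)$-approximation scheme for the mean of random variables with bounded relative variance, arXiv:1706.01478.

[10] M. Huber, Robust estimation of the mean with bounded relative standard deviation, arXiv:1908.05386.

[11] M. Huber, Tight relative estimation in the mean of Bernoulli random variables, arXiv:2210.12861.

[12] M.R. Jerrum, L.G. Valiant, V.V. Vazirani, Random generation of combinatorial structures from a uniform distribution, Theoret. Comput. Sci. 43 (1986) 169–188.

[13] J.C.H. Lee, P. Valiant, Optimal sub-Gaussian mean estimation in $\mathbb R$, arXiv:2011.08384.

[14] G. Lorden, On excess over the boundary, Ann. Math. Statist. 41 (1970) 520–527.

[15] L. Mendo, J.M. Hernando, Estimation of a probability with optimum guaranteed confidence in inverse binomial sampling, Bernoulli 16 (2010) 493–513.

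[16] B.P.G. van Parys, B. Zwart, Optimal estimators for heavy-tailed mean estimation via convex analysis, arXiv:2606.27899.

[17] I. Pinelis, Optimal binomial, Poisson, and normal left-tail domination for sums of nonnegative random variables, arXiv:1503.06482.

[18] A. Ramdas, D. Martinez-Taboada, Gaussian-efficient nonasymptotic confidence sets for unbounded means, arXiv:2610.42058.

[19] J. Wolfowitz, Minimax estimates of the mean of a normal distribution with known variance, Ann. Math. Statist. 21 (1950) 218–230.
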